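\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\mo}{\mathscr{P}}
\newcommand{\Qi}{\mathscr{Q}}
\newcommand{\Ei}{\mathscr{E}}
\newcommand{\No}{\mathcal{N}}

\title{Optimal discretization of diffusion experiments in the sense of Le Cam: small variance and long time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a continuously observed diffusion with unknown Lipschitz drift can be approximated, in the Le Cam $\Delta$-distance, by an arbitrary experiment with $2^n$ outcomes. The order of the best distance is found in every dimension $d$, uniformly in $n$, in the horizon $T$ and in the noise level $\varepsilon$. For $d\geq3$ it equals the classical bound for the Euler scheme with $n$ steps, so that no discretization can relax the usual conditions $n\varepsilon\to\infty$ and $T^2/n\to0$. For $d=1$ and $d=2$ the second condition can be relaxed: at a fixed noise level the critical numbers of bits are $T^{3/2}$ and $T^2/\log T$. The optimal statistics are explicit. For a scalar diffusion with small constant variance and Sobolev drift, and for Gaussian white noise, we also find the exact constant. The length of the shortest approximately sufficient statistic is then one half of a metric entropy.
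\end{abstract}

\section{Introduction}

Diffusion models are written in continuous time, but inference is carried out on finite data. The drift becomes estimable when the noise is small, as for randomly perturbed dynamical systems and large epidemics \cite{FW,GLV}, or when the observation is long. In both cases one wants to know how much of the path has to be kept.

We treat the two situations together. Let $T\geq1$, $0<\varepsilon\leq1$ and
\begin{equation}\label{eq:y}
dy_t=f(y_t)dt+\varepsilon\sigma(y_t)dW_t,\quad t\in[0,T],\quad y_0=w\in\R^d,
\end{equation}
where $W$ is a $d$-dimensional Brownian motion. The unknown drift belongs to
$$\F_M=\big\{f:\R^d\to\R^d:\ |f(x)|\leq M,\ |f(x)-f(x')|\leq M|x-x'|\ \text{ for all }x,x'\big\}.$$
No ergodicity is required. The $d\times d$ matrix $\sigma(\cdot)$ is known and satisfies:

\medskip
(H) $\sigma$ is $M$-Lipschitz, and $a=\sigma\sigma^{\top}$ satisfies $\sigma_0^2I\leq a(x)\leq\sigma_1^2I$ for all $x$, with $\sigma_0>0$.
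\medskip

Put $h=T/n$ and $t_i=ih$. The usual substitutes for the path are the sample $(y_{t_1},\dots,y_{t_n})$ and the Euler scheme
\begin{equation}\label{eq:Z}
Z_0=w,\quad Z_{i+1}=Z_i+hf(Z_i)+\varepsilon\sqrt h\,\sigma(Z_i)\xi_i,\quad i=0,\dots,n-1,
\end{equation}
driven by independent standard Gaussian vectors. In several settings they are known to be asymptotically equivalent to \eqref{eq:y} in the sense of Le Cam \cite{LC}. The condition is $n\varepsilon\to\infty$ when $T$ is fixed \cite{MN,M}, and $nh^2=T^2/n\to0$ when $\varepsilon$ is fixed \cite{DR1,DR2,GL}. Both conditions say that
\begin{equation}\label{eq:u}
u_n=\frac{T^{3/2}}{n\varepsilon}+\frac{T}{\sqrt n}
\end{equation}
tends to zero.

These are sufficient conditions for two particular discretizations. They do not tell whether $u_n$ reflects a property of the diffusion or a weakness of the method. A scheme of higher order, a sample taken at stopping times or a spectral summary might need far less. To compare such methods one needs a common unit. The number of real coordinates will not do, because one real number can encode a whole path. We therefore count bits, and ask: \emph{how close to \eqref{eq:y} can an experiment with $2^n$ outcomes be?}

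We answer this question up to constant factors, for all $n$, $T$, $\varepsilon$ and $d$. The first term of \eqref{eq:u} can never be improved. The second cannot be improved if $d\geq3$, can be divided by the square root of a logarithm if $d=2$, and disappears if $d=1$. As a consequence, $nh^2\to0$ is necessary for the Euler scheme itself when $d\geq3$. In the small variance case with Sobolev drift we compute the exact limit of the smallest loss of an $n$-bit statistic. This is an analogue for sufficiency of Pinsker's theorem \cite{Pi}.

The dimension enters as follows. Changing the drift by an amount $r$ changes the log-likelihood by about $r\sqrt T/\varepsilon$. For an accuracy $\delta$ one must therefore resolve space into cubes of side $r=\varepsilon\delta/\sqrt T$. We show that a bounded number of bits for each cube visited by the path is necessary and sufficient. In dimensions one and two the path returns many times to a small cube, and a time grid pays for each of these returns.

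Section 2 describes the closest earlier results. Section 3 states and discusses the theorems, and Section 4 proves them. The Appendix recalls the facts of Le Cam's theory that we use.

\section{Existing literature}

Our question lies between the comparison of diffusions with their Euler schemes and the study of the size of approximately sufficient statistics.

\begin{itemize}
\item \emph{Small variance}, \cite{MN,M,GLN}: Milstein and Nussbaum take $d=1$, $T=1$, $\sigma\equiv1$ and a Lipschitz drift. They bound the distance to the Euler scheme by a multiple of $(n^{-2}\varepsilon^{-2}+n^{-1})^{1/2}$, which has the order of $u_n$. Mariucci treats a non-constant $\sigma$ by random time changes, again under $n\varepsilon\to\infty$. Her comparison of this condition with the one coming from \cite{GL} is our starting point. A white noise approximation for positive drifts is given in \cite{GLN}.

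\item \emph{Long time}, \cite{DR1,DR2,GL}: Dalalyan and Rei{\ss} study ergodic diffusions with constant $\sigma$. Genon-Catalot and Lar\'edo take $d=1$, $\varepsilon=1$, a non-constant $\sigma$ and a bounded drift with bounded derivative. Without ergodicity, they obtain the bound $O(T/\sqrt n)$, which is again the order of $u_n$ when it is small.

\item \emph{Size of sufficient statistics}, \cite{HT,ALT}: Hayashi and Tan consider $m$ independent observations from a regular family with $k$ parameters. They prove that the shortest approximately sufficient statistic has length $(\frac k2+o(1))\log m$, for any tolerated error in total variation. Our quantity $D_n^*$ below is the worst-case error of what they call a blind code. Anshu, Leung and Touchette show, on finite alphabets, that blind codes may have to be much longer than the mutual information between data and parameter.

\item \emph{Quantized estimation}, \cite{ZL}: In white noise of level $\varepsilon$ over a Sobolev ellipsoid of order $\beta$, Zhu and Lafferty show that Pinsker's risk is attained with any number of bits much larger than $\varepsilon^{-2/(2\beta+1)}$. This concerns one loss function, whereas the $\Delta$-distance concerns all bounded ones at once.
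\end{itemize}

\section{Main results}

Let $P_f$ be the law of \eqref{eq:y} on $C([0,T],\R^d)$ and let $\mo$ be the experiment $\{P_f,f\in\F_M\}$. Denote by $\Qi_y^n$ and $\Qi_Z^n$ the experiments generated by $(y_{t_1},\dots,y_{t_n})$ and by \eqref{eq:Z}. For any experiment $\Ei=\{P_\theta,\theta\in\Theta\}$ set
\begin{align*}
D_n(\Ei)&=\inf\big\{\Delta(\Ei,\Qi):\ \text{the sample space of $\Qi$ has at most $2^n$ points}\big\},\\
D_n^*(\Ei)&=\inf_{K,K'}\ \sup_{\theta\in\Theta}\|K'KP_\theta-P_\theta\|_{TV}.
\end{align*}
Here $K$ is a Markov kernel into $\{1,\dots,2^n\}$ and $K'$ is a kernel back to the sample space of $\Ei$. Thus $D_n^*$ is the smallest loss of a randomized statistic with $n$ bits, while $D_n$ also allows models that, like \eqref{eq:Z}, are not computed from the data. One has $D_n\leq D_n^*\leq2D_n$. Define
\begin{equation}\label{eq:v}
v_n=\frac{T^{3/2}}{n\varepsilon}+
\begin{cases}
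0,&d=1,\\[2pt]
T\big/\sqrt{n\log(2+n\varepsilon^2/T)},&d=2,\\[2pt]
T/\sqrt n,&d\geq3.
\end{cases}
\end{equation}
Unless otherwise stated, $c$ and $C$ are positive constants that depend only on $d,M,\sigma_0,\sigma_1$ and may change from line to line. Logarithms are natural.

\begin{theorem}\label{teo1}
Under (H), for all $T\geq1$, $0<\varepsilon\leq1$ and $n\geq1$,
$$c\,(1\wedge v_n)\leq D_n(\mo)\leq D_n^*(\mo)\leq C\,(1\wedge v_n).$$
\end{theorem}

\begin{corollary}
Experiments with $2^n$ outcomes that are asymptotically equivalent to $\mo$ exist if and only if $v_n\to0$. If $T$ is fixed and $\varepsilon\to0$, this means $n\varepsilon\to\infty$. If $\varepsilon$ is fixed and $T\to\infty$, it means
$$\frac n{T^{3/2}}\to\infty\quad(d=1),\qquad\frac{n\log T}{T^2}\to\infty\quad(d=2),\qquad\frac n{T^2}\to\infty\quad(d\geq3).$$
\end{corollary}

The next result places the two classical discretizations on this scale.

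\begin{theorem}\label{teo2}
Assume (H) and let $T\geq1$, $0<\varepsilon\leq1$, $n\geq1$.
\begin{enumerate}[(i)]
\item If $d\geq3$, or if $n\varepsilon^2\leq T$, then $\Delta(\mo,\Qi_Z^n)\geq c\,(1\wedge u_n)$. For constant $\sigma$ this is the exact order.
\item If $\sigma\equiv I$, then $\Delta(\mo,\Qi_y^n)\geq c\,(1\wedge T/\sqrt n)$ in every dimension.
\end{enumerate}
\end{theorem}

For the exact constant, write $\psi(\tau)=\|\No(\tau,1)-\No(0,1)\|_{TV}=2\Phi(\tau/2)-1$, with $\psi(\infty)=1$.

\begin{theorem}\label{teo3}
Let $\Ei_\varepsilon$ be one of the following experiments.
\begin{enumerate}[(a)]
\item The diffusion \eqref{eq:y} with $d=1$, $\sigma\equiv1$, $T$ fixed and drift class
$$\Big\{f\in H^\beta_{\rm loc}(\R):\ \|f\|_\infty\leq A,\ \int_\R(f^{(\beta)})^2\leq B^2\Big\},$$
where $A,B>0$ and $\beta\geq2$ is an integer. In this case put $L=BA^{\beta-1/2}(T/\pi)^\beta$.
\item The Gaussian sequence $Y_k=\theta_k+\varepsilon\xi_k$, $k\geq1$, with $\sum_k\theta_k^2/a_k^2\leq1$, where $0<a_k\sim Lk^{-\beta}$ and $L,\beta>0$.
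\end{enumerate}
If $\varepsilon\to0$ and $\varepsilon(n\log2)^\beta\to x\in[0,\infty]$, then
$$D_n^*(\Ei_\varepsilon)\to\psi\big(L(\beta/2)^\beta/x\big).$$
Equivalently, for each $\delta\in(0,1)$, the least $n$ such that $D_n^*(\Ei_\varepsilon)\leq\delta$ satisfies
\begin{equation}\label{eq:half}
n\log2\sim\frac\beta2\Big(\frac{L}{\varepsilon\,\psi^{-1}(\delta)}\Big)^{1/\beta}.
\end{equation}
\end{theorem}

\subsection{Discussion}

For $d\geq3$, Theorem \ref{teo1} says that the rate of \cite{MN} and \cite{GL} is the best possible one among all finite experiments, once steps are replaced by bits. For $d\leq2$ the time grid is wasteful. Take for instance $d=1$, $\varepsilon=1$, $\sigma\equiv1$ and $T^{3/2}\ll n\leq T^2$. Then a statistic of $n$ bits is asymptotically sufficient, while the $n$ real numbers $y_{t_1},\dots,y_{t_n}$ are not.

The metric entropy of the ellipsoid in (b) at a small radius $r$ is equivalent to $\beta(L/r)^{1/\beta}$, see \cite{LP,Al}. Hence \eqref{eq:half} is \emph{one half} of the entropy at radius $\varepsilon\psi^{-1}(\delta)$. To see where the half comes from, describe a coordinate $Y_k$ with a code of length $\frac12\log(1/\omega)$. This leaves a fraction $\omega$ of its variance unexplained, and simulating that fraction afresh moves the mean by $\omega\theta_k$. A net needs length $\log(1/\omega)$ for the same relative accuracy. In the parametric case \cite{HT}, by contrast, the length is the full entropy at the noise level and does not depend on $\delta$ to first order. Note also that $\varepsilon^{-1/\beta}$ is of larger order than the length needed for estimation \cite{ZL}. By \eqref{eq:inv}, formula \eqref{eq:half} holds in any model asymptotically equivalent to (a) or (b).

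No result of \cite{M} is used below. The proof of Theorem 3.2 there reports the rate $O(n^{-1})$ for $\Delta(\mo,\Qi_y^n)$, which Theorem \ref{teo2}(ii) excludes. The computation indicated in that proof gives $O(u_n)$, and this still yields sufficiency when $n\varepsilon\to\infty$.

We do not determine the order of $\Delta(\mo,\Qi_Z^n)$ when $d\leq2$ and $n\varepsilon^2>T$, nor the exact constant for the Lipschitz class.

\section{Proofs}

We first count the cubes visited by the path (Lemma \ref{lem:cubes}). Theorem \ref{teo1} then follows from three statements:
\begin{itemize}
\item the lower bound, obtained from one martingale per cube: Proposition \ref{prop:low};
\item a statistic built on the time grid, optimal when $n\varepsilon^2\leq T$: Proposition \ref{prop:time};
\item a statistic built on nested grids in space, optimal when $n\varepsilon^2\geq T$: Proposition \ref{prop:space}.
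\end{itemize}
Theorem \ref{teo2} uses the same tools. Theorem \ref{teo3} rests on two separate Gaussian results, Lemmas \ref{lem:glow} and \ref{lem:gup}. We shall use that $v_n\geq1/n$ and that $nv_n$ is nondecreasing in $n$.

\subsection{The cubes visited by a diffusion}

Define $g(r)=\varepsilon^2g_0(r/\varepsilon^2)$, where
$$g_0(\rho)=\rho\quad(\rho\geq1),\qquad g_0(\rho)=\int_0^1\big(1\wedge\rho^dt^{-d/2}\big)dt\quad(\rho\leq1).$$
For $\rho\leq1$, $g_0(\rho)$ has the order of $\rho$, $\rho^2\log(e/\rho)$ or $\rho^2$, according as $d=1$, $d=2$ or $d\geq3$. Put $r_*=\varepsilon v_n/\sqrt T$. Considering $h\geq\varepsilon^2$ and $h<\varepsilon^2$ separately for the second relation, we get
\begin{equation}\label{eq:g}
g(\lambda r)\geq c\lambda g(r)\quad(\lambda\geq1),\qquad ch\leq g(r_*)\leq Ch.
\end{equation}
A \emph{grid of mesh $r$} is a translate of the standard partition of $\R^d$ into half-open cubes of side $r$. A cube is \emph{visited} if the path meets its closure. Let $R(r)$ be the number of cubes visited during $[0,T]$, and let $\tau_Q$ be the time spent in the cube $Q$. Let $\mathbf e$ be the first coordinate vector.

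\begin{lemma}\label{lem:cubes}
Consider a grid of mesh $r\leq2$.
\begin{enumerate}[(i)]
\item For $f\in\F_M$ and $k\geq1$, $(\E_fR(r)^k)^{1/k}\leq C_kT/g(r)$.
\item For the constant drift $f_*=\frac M2\mathbf e$, $\E_{f_*}\sum_Q\tau_Q^2\leq CTg(r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The process $X_t=\varepsilon^{-2}y_{\varepsilon^2t}$ solves \eqref{eq:y} with noise level $1$ and coefficients $f(\varepsilon^2\cdot)$, $\sigma(\varepsilon^2\cdot)$, which obey the same assumptions. The horizon becomes $T/\varepsilon^2$ and the mesh becomes $\rho=r/\varepsilon^2$. The generator can be written in divergence form with a bounded first order term. By Aronson's estimates \cite{Ar}, the transition density satisfies, for $t\leq1$,
\begin{equation}\label{eq:aronson}
ct^{-d/2}e^{-C|x-x'|^2/t}\leq p_t(x,x')\leq Ct^{-d/2}e^{-c|x-x'|^2/t}.
\end{equation}

(i) Let $\rho\geq1$. On a time interval of length $\rho$ the oscillation of $X/\rho$ has bounded moments of every order, and hence so has the number of visited cubes. We conclude by summing over $\lceil T/r\rceil\leq3T/r$ such intervals.

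Let $\rho\leq1$ and let $R$ be the number of cubes visited during $[0,1]$. By \eqref{eq:aronson}, in the unit of time following the first visit to $Q$, the process spends an expected time at least $cg_0(\rho)$ within distance $\rho$ of $Q$. These neighbourhoods have bounded overlap, so $\bar R:=\sup_x\E_xR\leq C/g_0(\rho)$. At most $2^d$ new cubes are visited at any one instant. The strong Markov property and Markov's inequality therefore give $\p_x(R>j(2\bar R+2^d))\leq2^{-j}$. Thus $\|R\|_k\leq C_k/g_0(\rho)$, and we sum over $\lceil T/\varepsilon^2\rceil$ unit intervals.

(ii) By the Markov property it suffices to show that
$$\int_0^\infty\p_x\big(|X_t-x|\leq\sqrt d\rho\big)dt\leq Cg_0(\rho).$$
The exponential martingale inequality, applied to the first coordinate, gives $\p_x(|X_t-x|\leq Mt/4)\leq e^{-ct}$. This settles the case $\rho\geq1$. If $\rho\leq1$, the integral over $[0,1]$ is bounded by means of \eqref{eq:aronson}. For $t\geq1$ the integrand is at most $C\rho^d\,\E_xe^{-c|X_{t-1}-x|^2}\leq C\rho^de^{-ct}$, and $\rho^d\leq g_0(\rho)$.
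\end{proof}

\subsection{Proof of Theorem \ref{teo1}}

There are four steps. Step 1 gives the lower bound, Step 2 a criterion for approximate sufficiency, and Steps 3 and 4 the two statistics.

\medskip
\textbf{Step 1.} We show that a short statistic loses power in some test between two drifts.

\begin{lemma}\label{lem:score}
Let $0<s\leq1$. Let $S$ be a continuous martingale under $P$, with $S_0=0$, $\langle S\rangle_T\leq Cs^2$ and $\E\langle S\rangle_T\geq cs^2$. Put $P'=\exp(S_T-\frac12\langle S\rangle_T)P$. For any randomized statistic $U$, with kernel $K$,
$$\|P'-P\|_{TV}-\|KP'-KP\|_{TV}\geq c's-C's^2-\big\|\E[S_T|U]\big\|_2,$$
where $c',C'>0$ depend only on $c,C$.
\end{lemma}

\begin{proof}
Let $\mathcal Z$ be the stochastic exponential of $S$. By Doob's inequality $\E\sup_t(\mathcal Z_t-1)^2\leq C's^2$. So $\mathcal Z_T-1-S_T=\int_0^T(\mathcal Z_t-1)dS_t$ has $L^2$ norm at most $C's^2$. The two distances in the statement equal $\frac12\E|\mathcal Z_T-1|$ and $\frac12\E|\E[\mathcal Z_T-1|U]|$. Finally, by the H\"older and Burkholder inequalities, $\E|S_T|\geq(\E S_T^2)^{3/2}(\E S_T^4)^{-1/2}\geq2c's$.
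\end{proof}

The next proof averages over random signs as in \cite{ACT}, and bounds the information in a quantized sub-Gaussian score as in \cite{BHO}.

\begin{prop}\label{prop:low}
$D_n(\mo)\geq c\,(1\wedge v_n)$.
\end{prop}

\begin{proof}
Let $c_0\in(0,1)$ be chosen later, and put $s=c_0(1\wedge v_n)$ and $r=\varepsilon s/\sqrt T$. Then $r\leq1$ and $r\leq c_0r_*$, so $ng(r)/T\leq Cc_0$ by \eqref{eq:g}. All expectations are under $P_{f_*}$.

Take a grid of mesh $r$ and let $\phi(x)$ be $M/2$ times the distance from $x$ to the boundary of its cube. By averaging over translates, we can choose the grid so that $\E\int_0^T\phi(y_t)^2dt\geq cr^2T$. For any family of signs $\eta=(\eta_Q)$, the drift $f_\eta=f_*+\sum_Q\eta_Q\phi\I_Q\mathbf e$ belongs to $\F_M$. The martingales
$$S^Q_t=\frac1\varepsilon\int_0^t(\phi\I_Q)(y_u)\,\big(\sigma(y_u)^{-1}\mathbf e\big)\cdot dW_u$$
are orthogonal and satisfy $\langle S^Q\rangle_T\leq Cs^2\tau_Q/T$. By Girsanov's theorem, Lemma \ref{lem:score} applies to $P=P_{f_*}$, $P'=P_{f_\eta}$ and $S^\eta=\sum_Q\eta_QS^Q$.

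Let $U$ be a randomized statistic with at most $2^n$ values and kernel $K$. Write $\mathbf S=(S^Q_T)_Q\in\ell^2$. For $\alpha>0$, let $\mathbf S'$ be the same vector with each $S^Q$ stopped when its bracket reaches $\alpha$. By Lemma \ref{lem:cubes}(ii),
$$\E|\mathbf S-\mathbf S'|^2=\sum_Q\E\big(\langle S^Q\rangle_T-\alpha\big)_+\leq\frac1\alpha\sum_Q\E\langle S^Q\rangle_T^2\leq\frac{Cs^4g(r)}{\alpha T}.$$
By orthogonality, $\E e^{\lambda\cdot\mathbf S'}\leq e^{\alpha|\lambda|^2/2}$ for every $\lambda\in\ell^2$. Let $\pi_z=\p(U=z)>0$ and $m_z=\E[\mathbf S'|U=z]$. Jensen's inequality gives $\pi_ze^{\lambda\cdot m_z}\leq e^{\alpha|\lambda|^2/2}$, and the choice $\lambda=m_z/\alpha$ gives $|m_z|^2\leq2\alpha\log(1/\pi_z)$. Hence $\E|m_U|^2\leq2\alpha n$. Taking $\alpha=s^2\sqrt{g(r)/(nT)}$, we obtain
$$\E\big|\E[\mathbf S|U]\big|^2\leq Cs^2\sqrt{ng(r)/T}\leq C\sqrt{c_0}\,s^2.$$
The left side is the average of $\|\E[S^\eta_T|U]\|_2^2$ over independent uniform signs. So, if $c_0$ is a small enough constant, Lemma \ref{lem:score} yields an $\eta$ with
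\begin{equation}\label{eq:gap}
\|P_{f_\eta}-P_{f_*}\|_{TV}-\|KP_{f_\eta}-KP_{f_*}\|_{TV}\geq cs.
\end{equation}
Now let $\Qi$ have at most $2^n$ outcomes and $\Delta(\mo,\Qi)<\delta$. There are kernels $K,K'$, to and from its sample space, with $\|K'KP_f-P_f\|_{TV}\leq2\delta$ for all $f$. For this $K$ the left side of \eqref{eq:gap} is at most $4\delta$.
\end{proof}

\textbf{Step 2.} For the upper bounds we approximate the likelihood at each fixed $f$. Uniform approximation in $f$ is not needed, and this allows rounding errors to cancel.

Put $b=a^{-1}f$ and define, with values in $\R^d\times\R^{d\times d}$,
$$G_f=\Big(b,-\frac12bb^\top\Big),\qquad V_t=\Big(y_t-w,\int_0^ta(y_u)du\Big).$$
The functions $G_f$ are uniformly bounded and uniformly Lipschitz, and
$$p_f:=\frac{dP_f}{dP_0}=\exp\Big(\varepsilon^{-2}\int_0^TG_f(y_t)\cdot dV_t\Big).$$
For any predictable process $\hat y$, the function
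\begin{equation}\label{eq:pbar}
\bar p_f=\exp\Big(\varepsilon^{-2}\int_0^TG_f(\hat y_t)\cdot dV_t\Big)
\end{equation}
is also a probability density, namely that of the model with drift $a(y_t)b(\hat y_t)$. Its Kullback divergence from $P_f$ satisfies
\begin{equation}\label{eq:KL}
{\rm KL}(P_f\,\|\,\bar p_fP_0)\leq C\varepsilon^{-2}\,\E_f\int_0^T|y_t-\hat y_t|^2dt.
\end{equation}

To \emph{round a vector at mesh $q$} will mean to replace each coordinate, independently, by one of its two neighbours in $q\Z$, with the probabilities that preserve its mean. This is a standard way to store scalar products, see e.g.\ \cite{AK}. To count the possible results we use
\begin{equation}\label{eq:count}
\#\{z\in\Z^k:\ |z|_1\leq\lambda k\}\leq2^k\binom{\lfloor\lambda k\rfloor+k}{k}\leq(4e\lambda)^k,\qquad\lambda\geq1.
\end{equation}

\begin{lemma}\label{lem:sketch}
Consider an experiment $\{P_f=p_fP_0\}$, disjoint events $\Omega_0,\dots,\Omega_{i_1}$ and numbers $\delta_i\leq C$. For each $i$, let $U_i$ be a randomized statistic taking at most $N$ values on $\Omega_i$. Suppose that for each $f$ and $i$ there are a probability density $\bar p_{f,i}$ and a function $\hat p_{f,i}$ such that:
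\begin{enumerate}[(i)]
\item ${\rm KL}(P_f\,\|\,\bar p_{f,i}P_0)\leq\delta_i^2$;
\item on $\Omega_i$ one has $\hat p_{f,i}(U_i)=\bar p_{f,i}\,e^{\zeta}$, where, given the observation, $\zeta$ is a finite sum of independent centred variables bounded by numbers $x_l$ with $\sum x_l^2\leq\delta_i^2$.
\end{enumerate}
Then some randomized statistic with at most $(i_1+1)N+1$ values has loss at most
$$C\sup_f\Big[\sum_i\big(\delta_i\sqrt{P_f(\Omega_i)}+\delta_i^2\big)+1-\sum_iP_f(\Omega_i)\Big].$$
\end{lemma}

\begin{proof}
Let $U=(i,U_i)$ and $\hat p_f(U)=\hat p_{f,i}(U_i)$ on $\Omega_i$. Elsewhere give $U$ one extra value and put $\hat p_f(U)=0$. Let $K'$ be the conditional law of the observation given $U$ under $P_0$. The reconstructed observation and $U$ then have joint density $\E_0[p_f|U]$ with respect to the joint law under $P_0$. So the error is at most
$$\tfrac12\E_0\big|p_f-\E_0[p_f|U]\big|\leq\E_0|p_f-\hat p_f(U)|.$$
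Given the observation, $\E e^\zeta\leq e^{\delta_i^2/2}$ by Hoeffding's lemma and $\E e^{\zeta/2}\geq1$, whence $\E(e^{\zeta/2}-1)^2\leq C\delta_i^2$. Also $\E_0(\sqrt{\bar p_{f,i}}-\sqrt{p_f})^2\leq\delta_i^2$ by (i). Therefore $\E_0[(\sqrt{\hat p_f}-\sqrt{p_f})^2\I_{\Omega_i}]\leq C\delta_i^2$. We conclude by the Cauchy--Schwarz inequality and
$$|\hat p_f-p_f|\leq2\sqrt{p_f}\,\big|\sqrt{\hat p_f}-\sqrt{p_f}\big|+\big(\sqrt{\hat p_f}-\sqrt{p_f}\big)^2.\qedhere$$
\end{proof}

\textbf{Step 3.} The first statistic consists of rounded values on the time grid. It applies to the Euler scheme too.

\begin{prop}\label{prop:time}
\begin{enumerate}[(i)]
\item If $u_n\leq1$, then $\mo$ has a randomized statistic with at most $2^{Cn}$ values and loss at most $Cu_n$.
\item If $\Lambda\geq1\vee u_n$, then $\Qi_Z^n$ has a randomized statistic with at most $(2\Lambda)^{Cn}$ values and loss at most $Cu_n/\Lambda$.
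\end{enumerate}
\end{prop}

\begin{proof}
In case (i) let $\Lambda=1$, $x_i=y_{t_i}$ and $V_i=V_{t_i}$. In case (ii) let $x_i=Z_i$ and $V_i=(Z_i-w,h\sum_{l<i}a(Z_l))$. Put
$$\ell=h+\varepsilon\sqrt h=\varepsilon u_n/\sqrt T,\qquad\delta=u_n/\Lambda\leq1.$$
Let $\hat x_i$ be a nearest point to $x_i$ in $(\ell/\Lambda)\Z^d$ and write $G_i=G_f(\hat x_i)$. Define $\bar p_f$ by
\begin{equation}\label{eq:abel}
\varepsilon^2\log\bar p_f=\sum_{i=0}^{n-1}G_i\cdot(V_{i+1}-V_i)=G_{n-1}\cdot V_n+\sum_{i=1}^{n-1}(G_{i-1}-G_i)\cdot V_i.
\end{equation}
In case (i) this is \eqref{eq:pbar}. In case (ii) it is the density, with respect to the scheme without drift, of the Euler scheme with drift $a(Z_i)b(\hat x_i)$. In both cases the Kullback divergence is at most $C\varepsilon^{-2}T(\ell/\Lambda)^2=C\delta^2$.

The statistic consists of $\hat x_0,\dots,\hat x_{n-1}$, of $V_1,\dots,V_{n-1}$ rounded at mesh $q=\varepsilon\sqrt h/\Lambda^2$, and of $V_n$ rounded at mesh $\varepsilon^2\delta$. We obtain $\hat p_f$ by inserting the rounded values in the right side of \eqref{eq:abel}. For a large constant $C_1$ let
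$$\Omega_0=\Big\{\sum_{i=0}^{n-1}|x_{i+1}-x_i|^2\leq C_1\Lambda^2n\ell^2,\quad\sum_{i=1}^{n-1}|V_{i+1}-2V_i+V_{i-1}|\leq C_1\Lambda^2n\varepsilon\sqrt h\Big\}.$$
On $\Omega_0$, condition (ii) of Lemma \ref{lem:sketch} holds with $\sum x_l^2\leq C\delta^2+C\varepsilon^{-4}q^2\Lambda^2n\ell^2\leq C\delta^2$.

We next bound $P_f(\Omega_0^c)$. Let $\chi_i=h^{-1/2}\sup_{t_i\leq t\leq t_{i+1}}|\int_{t_i}^t\sigma(y_u)dW_u|$ in case (i), and $\chi_i=|\sigma(Z_i)\xi_i|$ in case (ii). The oscillation during step $i$ is at most $C\ell(1+\chi_i)$. As $f$ and $a$ are Lipschitz,
$$|V_{i+1}-2V_i+V_{i-1}|\leq C(\varepsilon\sqrt h+h\ell)(1+\chi_{i-1}+\chi_i),\qquad h\ell\leq\varepsilon\sqrt h\,u_n\leq\varepsilon\sqrt h\,\Lambda.$$
The $\chi_i$ have bounded fourth moments given the past. Chebyshev's inequality for the martingale part of $\sum\chi_i^2$ shows that, for a large constant $C_2$, the event $\sum\chi_i^2\leq C_2\Lambda^2n$ fails with probability at most $C/(n\Lambda^4)\leq C\delta$. This event implies $\Omega_0$ if $C_1$ is large enough.

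It remains to count the values on $\Omega_0$. The increments of $\Lambda\hat x_i/\ell$, and the second differences of the rounded $V_i/q$, $i<n$, form an integer vector of dimension at most $Cn$ and $\ell^1$ norm at most $Cn\Lambda^4$. By \eqref{eq:count} it has at most $(2\Lambda)^{Cn}$ values. Together with the rounded $V_1$ and $V_n$, it determines the statistic. Since $1/n\leq u_n\leq\Lambda$, each of $T$, $\ell$, $1/\varepsilon$, $1/h$ and $1/\delta$ is at most $n\Lambda$. So the rounded $V_1$ and $V_n$ take at most $(2n\Lambda)^C$ values. Lemma \ref{lem:sketch} with $i_1=0$ ends the proof.
\end{proof}

\textbf{Step 4.} The second statistic adds up all the visits to a cube and forgets their order.

\begin{prop}\label{prop:space}
If $n\varepsilon^2\geq T$ and $v_n\leq1$, then $\mo$ has a randomized statistic with at most $2^{Cn}$ values and loss at most $Cv_n$.
\end{prop}

\begin{proof}
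Let $j_1$ be the least $j\geq0$ with $2^jr_*\geq1$. For $0\leq j\leq j_1$ take nested grids of mesh $2^jr_*$, whose cubes are said to be of level $j$. Let $R_j$ be the number of visited cubes of level $j$. By Lemma \ref{lem:cubes}(i) and \eqref{eq:g},
\begin{equation}\label{eq:Rj}
(\E_fR_j^k)^{1/k}\leq C_k2^{-j}n.
\end{equation}
For a cube $Q$ put $V_Q=\int_0^T\I_Q(y_t)dV_t$, which vanishes if $Q$ is not visited. Let $G_{f,Q}$ be the value of $G_f$ at the centre of $Q$ minus its value at the centre of the parent of $Q$. At level $j_1$ nothing is subtracted. Then $|G_{f,Q}|\leq C2^jr_*$ at every level $j$.

The finest level that we use will depend on the path. Let $i_1$ be the largest $i$ with $4^iv_n\leq1$, and note that $i_1\leq j_1$. Fix $0\leq i\leq i_1$, and let $\bar p_{f,i}$ be \eqref{eq:pbar} with $\hat y_t$ the centre of the cube of level $i$ containing $y_t$. By \eqref{eq:KL} the divergence is at most $C4^iv_n^2$. By telescoping,
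\begin{equation}\label{eq:tele}
\varepsilon^2\log\bar p_{f,i}=\sum_{j=i}^{j_1}\ \sum_{Q\text{ of level }j}G_{f,Q}\cdot V_Q.
\end{equation}
The statistic $U_i$ lists the visited cubes of each level $j\geq i$, with their $V_Q$ rounded at mesh $q_j=\varepsilon\sqrt h\,2^{i-j}$. We obtain $\hat p_{f,i}$ by inserting these values in \eqref{eq:tele}. Put $n_j=n2^{(i-j)/2}$ and, for a large constant $C_3$,
$$E_i=\Big\{R_j\leq n_j\text{ for }i\leq j\leq j_1,\quad\sum_{Q\text{ of level }i}|V_Q|\leq C_3\varepsilon\sqrt{Tn}\Big\}.$$

\emph{Error.} On $E_i$, condition (ii) of Lemma \ref{lem:sketch} holds with
$$\sum x_l^2\leq C\varepsilon^{-4}\sum_{j\geq i}n_j(2^jr_*)^2q_j^2\leq C\varepsilon^{-2}T4^ir_*^2=C4^iv_n^2.$$

\emph{Size.} On $E_i$ the visited cubes of level $i$ form a connected set of at most $n$ vertices in a graph of bounded degree, and this set contains the cube of $w$. There are at most $C^n$ such sets, and each determines the visited cubes of the higher levels. The sum $\sum_Q|V_Q|$ does not increase with the level. Hence the rounded $V_Q/q_j$ of level $j$ form an integer vector of dimension at most $Cn_j$ and $\ell^1$ norm at most $Cn2^{j-i}$. By \eqref{eq:count}, the logarithm of the number of values of $U_i$ on $E_i$ is at most
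$$Cn+C\sum_{j\geq i}n_j(1+j-i)\leq Cn.$$

\emph{Probability.} By \eqref{eq:Rj} with $k=4$, $\sum_{j\geq i}P_f(R_j>n_j)\leq C16^{-i}$. Let $\mathbf N$ be the vector of the integrals $\int_0^T(\I_Q\sigma)(y_t)dW_t$ over the cubes of level $i$. Then
$$\sum_{Q\text{ of level }i}|V_Q|\leq CT+\varepsilon\sqrt{R_i}\,|\mathbf N|,$$
and $T\leq\varepsilon\sqrt{Tn}$ by assumption. Burkholder's inequality in $\ell^2$ gives $\E_f|\mathbf N|^{16}\leq CT^8$. With \eqref{eq:Rj} for $k=8$, this yields
$$P_f\big(\sqrt{R_i}\,|\mathbf N|>\sqrt{Tn}\big)\leq(Tn)^{-4}\,\E_f\big[R_i^4|\mathbf N|^8\big]\leq C16^{-i}.$$
Thus $P_f(E_i^c)\leq C16^{-i}$.

Apply Lemma \ref{lem:sketch} with $\Omega_i=E_i\setminus\bigcup_{l<i}E_l$ and $\delta_i=C2^iv_n$. As $P_f(\Omega_i)\leq C16^{-i}$, the loss is at most
$$C\sum_{i\leq i_1}\big(2^{-i}v_n+4^iv_n^2\big)+C16^{-i_1}\leq Cv_n.$$
Since $4^{i_1}\leq n$, the number of values is at most $2^{Cn}$.
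\end{proof}

If $n\varepsilon^2\leq T$ then $u_n\leq2v_n$. A constant statistic has loss at most $1$. Steps 3 and 4 therefore give an integer $C_4$ such that $D^*_{C_4n}(\mo)\leq Cv_n$ for all $n$. For $n\geq C_4$ we apply this to $\lfloor n/C_4\rfloor$ and use that $nv_n$ is nondecreasing. For $n<C_4$ we have $v_n\geq1/C_4$ and there is nothing to prove. With Step 1, this proves Theorem \ref{teo1}.\qed

\subsection{Proof of Theorem \ref{teo2}}

(i) Under either assumption $v_n\geq u_n/2$. Let $\Lambda=\Lambda_0(1\vee u_n)$ with $\Lambda_0\geq2$. By Proposition \ref{prop:time}(ii), $\Qi_Z^n$ is within distance $C(1\wedge u_n)/\Lambda_0$ of an experiment with $2^{n'}$ outcomes, where $n\leq n'\leq Cn\log(2\Lambda)$. Since $\log(2\Lambda)\leq(1\vee u_n)\log(2\Lambda_0)$,
$$v_{n'}\geq\frac n{n'}v_n\geq\frac{c\,(1\wedge u_n)}{\log(2\Lambda_0)}.$$
Proposition \ref{prop:low} and the triangle inequality give
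$$\Delta(\mo,\Qi_Z^n)\geq(1\wedge u_n)\Big(\frac c{\log(2\Lambda_0)}-\frac C{\Lambda_0}\Big),$$
and we take for $\Lambda_0$ a large constant.

For constant $\sigma$ the upper bound follows by the argument of \cite{MN}. Take $\hat y_t=y_{t_i}$ on $(t_i,t_{i+1}]$ in \eqref{eq:pbar}. By \eqref{eq:KL}, $\|P_f-\bar p_fP_0\|_{TV}\leq Cu_n$. In the model $\{\bar p_fP_0\}$ the grid values are sufficient and have the law of \eqref{eq:Z}.

(ii) Let $s=c_0(1\wedge T/\sqrt n)$ and $r=\varepsilon s/\sqrt T$, so that $r\leq c_0\varepsilon\sqrt h$. Compare the zero drift with $f(x)=\phi(x^1)\mathbf e$, where $\phi(z)=Mr\sin(z/r+\vartheta)$. By averaging over $\vartheta$, we can choose it so that Lemma \ref{lem:score} applies under $P_0$ to $S_t=\varepsilon^{-2}\int_0^t\phi(y^1_u)dy^1_u$. The function $\phi$ has a primitive bounded by $Mr^2$, so It\^o's formula gives
$$\Big|S_{t_{i+1}}-S_{t_i}+\frac12\int_{t_i}^{t_{i+1}}\phi'(y^1_u)du\Big|\leq\frac{2Mr^2}{\varepsilon^2}.$$
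Given the sample $U=(y_{t_1},\dots,y_{t_n})$, the path consists of Brownian bridges, and
$$\big|\E_0[\phi'(y^1_{t_i+u})|U]\big|\leq M\exp\Big(-\frac{\varepsilon^2u(h-u)}{2hr^2}\Big),\qquad0\leq u\leq h.$$
The integral of this bound is at most $Cr^2/\varepsilon^2$. So the variables $\E_0[S_{t_{i+1}}-S_{t_i}|U]$ are bounded by $Cr^2/\varepsilon^2$. They are martingale differences for the filtration of the sample. Hence $\|\E_0[S_T|U]\|_2\leq C\sqrt n\,r^2/\varepsilon^2\leq Cc_0s$. For small $c_0$, the difference of distances in Lemma \ref{lem:score} is at least $cs$. It is also at most $2\Delta(\mo,\Qi_y^n)$.\qed

\subsection{Proof of Theorem \ref{teo3}}

Steps 1 and 2 are a lower and an upper bound for Gaussian shifts with unit noise. Step 3 deduces case (b), and Step 4 case (a). Constants may now depend on the fixed parameters of the theorem, and $\gamma$ denotes a standard Gaussian measure.

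\medskip
\textbf{Step 1.} The observation and its reconstruction are independent given the statistic. In high dimension this forces them apart.

\begin{lemma}\label{lem:glow}
Let $m\to\infty$ and $0<\alpha_k\leq C$ for $k\leq m$. Consider $Y\sim\No(\theta,I_m)$ with $\theta_k=\eta_k\alpha_k/\sqrt m$ and $\eta\in\{-1,1\}^m$. If
\begin{equation}\label{eq:geo}
\liminf\Big(\prod_{k\leq m}\alpha_k\Big)^{1/m}N^{-2/m}>\tau>0,
\end{equation}
then every randomized statistic with $N$ values has loss at least $\psi(\tau)-o(1)$.
\end{lemma}

\begin{proof}
Let $\eta$ be uniform, let $U$ be the statistic and let $Y'$ be any reconstruction from $U$. Denote by $\mu,\mu'$ the laws of $Y,Y'$. We have $\int(d\mu/d\gamma)^2d\gamma=\prod_k\cosh(\alpha_k^2/m)\to1$, so $\|\mu-\gamma\|_{TV}\to0$. By the Lebesgue decomposition and Markov's inequality, there is a set of $\gamma$-measure at least $1-2/m$ on which $\mu\leq m\gamma$ and $\mu'\leq m\gamma$. Let $F$ be the part of this set where
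$$\Big|\sum_k(y_k^2-1)\Big|\leq m^{3/4},\qquad\Big|\sum_k\alpha_k(y_k^2-1)\Big|\leq m^{3/4},\qquad\max_k|y_k|\leq m^{1/8}.$$
Then $\mu(F)\to1$. On $F$, both $\mu$ and $\mu'$ have Lebesgue densities at most $(2\pi e)^{-m/2}e^{o(m)}$.

Put $X=(\sqrt{\alpha_k}Y_k)_k$ and $X'=(\sqrt{\alpha_k}Y'_k)_k$. We claim that
\begin{equation}\label{eq:apart}
\p\big(Y\in F,\ Y'\in F,\ |X-X'|^2\leq2m\tau\big)\to0.
\end{equation}
The values $z$ with $\p(U=z)<1/(mN)$ have total probability at most $1/m$. Given any other value, $X$ and $X'$ are independent. Their conditional laws, restricted to $\{Y\in F\}$ and $\{Y'\in F\}$, have densities $p,p'$ of mass at most $1$, bounded by
$$N(2\pi e)^{-m/2}e^{o(m)}\prod_k\alpha_k^{-1/2}.$$
Choose $\tau'>\tau$ that still satisfies \eqref{eq:geo}. The centred ball $\mathcal B$ of radius $\sqrt{m\tau'}$ has volume $(2\pi e\tau')^{m/2}e^{o(m)}$. So $p,p'\leq1/{\rm vol}(\mathcal B)$ for large $m$.

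By Riesz's rearrangement inequality \cite[Theorem 3.7]{LL}, the integral
$$\iint p(x)p'(x')\I_{\{|x-x'|^2\leq2m\tau\}}dx\,dx'$$
does not decrease when $p,p'$ are replaced by their symmetric decreasing rearrangements. A convolution of symmetric decreasing functions is symmetric decreasing. So the integral does not decrease either when the two rearrangements are replaced, one after the other, by the uniform density on $\mathcal B$. For two independent uniform points of $\mathcal B$, the squared distance divided by $m$ tends to $2\tau'$ in probability. This proves \eqref{eq:apart}.

Let $\bar\alpha=m^{-1}\sum\alpha_k$ and
$$\mathcal A=\big\{(\eta,y):\ y\in F,\ m^{-1/2}\eta\cdot y\geq\bar\alpha-\tau/2\big\}.$$
As $m^{-1/2}\eta\cdot Y\sim\No(\bar\alpha,1)$, we have $\p((\eta,Y)\in\mathcal A)\to\Phi(\tau/2)$. Given $(Y,Y')$, the $\eta_k$ are independent with means $\tanh(\alpha_kY_k/\sqrt m)$. Suppose that $Y,Y'\in F$ and $|X-X'|^2>2m\tau$. Then $m^{-1/2}\eta\cdot Y'$ is conditionally a sum of independent terms bounded by $m^{-3/8}$. Its variance is $1+o(1)$ and its mean is
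$$\frac1m\sum_k\alpha_kY_kY_k'+o(1)=\bar\alpha-\frac{|X-X'|^2}{2m}+o(1)\leq\bar\alpha-\tau+o(1).$$
The Berry--Esseen theorem and \eqref{eq:apart} give $\p((\eta,Y')\in\mathcal A)\leq\Phi(-\tau/2)+o(1)$. Hence, for some $\eta$, the laws of $Y$ and $Y'$ are at distance at least $\psi(\tau)-o(1)$.
\end{proof}

\textbf{Step 2.} The matching statistic uses soft covering and the likelihood encoder \cite{Wy,Cu}. Related codes occur in compression with a prescribed output law \cite{SLY,BM}. Uniformity in $\theta$ is obtained by Newman's device \cite{Ne}.

\begin{lemma}\label{lem:gup}
Let $m\to\infty$, $k_0=\lfloor m/\log^2m\rfloor$ and $\omega_k=1\wedge(k/m)^\beta$. Consider $Y_k=\theta_k+\xi_k$, $k\geq1$, with
\begin{equation}\label{eq:Theta}
\max_{k\leq k_0}|\theta_k|\leq m^{\beta+1},\qquad\sum_{k>k_0}\omega_k^2\theta_k^2\leq\tau^2.
\end{equation}
If $\liminf m^{-1}\log N>\beta/2$, some randomized statistic with $N$ values has loss at most $\psi(\tau)+o(1)$.
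\end{lemma}

\begin{proof}
We reconstruct, up to $o(1)$ in total variation, a Gaussian sequence with unit noise and means $\theta_k$ for $k\leq k_0$ and $(1-\omega_k)\theta_k$ for $k>k_0$. By \eqref{eq:Theta} this is enough. Three blocks of coordinates are treated independently.

For $k\leq k_0$ we record the cell of length $m^{-2}$ in $[-2m^{\beta+1},2m^{\beta+1}]$ that contains $Y_k$, and draw a uniform point of that cell. The total error is $O(1/m)$ and the cost is $O(k_0\log m)=o(m)$ bits. For $k\geq m$ we record nothing and draw standard normal variables.

From now on vectors are indexed by $k_0<k<m$, so that $|\theta|\leq\tau\log^{2\beta}m$. Put $\Sigma={\rm diag}(\omega_k)$, $\theta'=(I-\Sigma)\theta$, $\nu=\No(0,I-\Sigma)$ and
$$\varphi(z,\cdot)=\frac{d\No(z,\Sigma)}{d\gamma},\qquad p_\theta=\frac{d\No(\theta,I)}{d\gamma},\qquad l_\theta=\frac{d\No(\theta',I-\Sigma)}{d\nu}.$$
Gaussian integration gives
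$$\int\varphi(z,y)\nu(dz)=1,\quad\int\varphi(z,y)p_\theta(y)\gamma(dy)=l_\theta(z),\quad\int\varphi(z,y)l_\theta(z)\nu(dz)=p_{\theta'}(y).$$
Fix $\rho>0$ with $\liminf m^{-1}\log N>\beta/2+2\rho$. Draw a codebook $z_1,\dots,z_{N_1}$ independently from $\nu$, where $N_1=\lceil e^{(\beta/2+2\rho)m}\rceil$. The statistic is an index $j$ chosen with probability proportional to $\varphi(z_j,Y)$, and the reconstruction is drawn from $\No(z_j,\Sigma)$. Let ${\rm err}(\theta)$ be the total variation distance between its law and $\No(\theta',I)$, for the given codebook. Replacing the normalizing sum $\sum_j\varphi(z_j,Y)$ by $N_1$, we find
\begin{equation}\label{eq:err}
{\rm err}(\theta)\leq\int\Big|\frac1{N_1}\sum_j\varphi(z_j,\cdot)-1\Big|p_\theta\,d\gamma+\int\Big|\frac1{N_1}\sum_jl_\theta(z_j)\varphi(z_j,\cdot)-p_{\theta'}\Big|d\gamma.
\end{equation}
For independent copies $X_j$ of a variable $X\geq0$ with mean $\bar x$, truncation at $t\bar x$ gives
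$$\E\Big|\frac1{N_1}\sum_jX_j-\bar x\Big|\leq2\E\big[X\I_{\{X>t\bar x\}}\big]+\bar x\sqrt{t/N_1}.$$
We apply this inside both integrals of \eqref{eq:err}, with $t=e^{(\beta/2+\rho)m}$, and get
$$\E\,{\rm err}(\theta)\leq2\p_1\big(\varphi(z,y)>t\big)+2\p_2\big(l_\theta(z)\varphi(z,y)>tp_{\theta'}(y)\big)+2e^{-\rho m/2}.$$
Here $\p_1$ and $\p_2$ have densities $p_\theta(y)\varphi(z,y)$ and $l_\theta(z)\varphi(z,y)$ with respect to $\nu\otimes\gamma$. With $\zeta=\Sigma^{-1/2}(y-z)$,
$$\log\varphi(z,y)=\frac12\sum_k\log\frac1{\omega_k}+\frac{|y|^2-|\zeta|^2}2\leq\frac{\beta m}2+\frac{|y|^2-|\zeta|^2}2.$$
Under $\p_1$ and $\p_2$, each of $y$ and $\zeta$ is Gaussian with covariance $I$ and mean of norm at most $|\theta|$. So $|y|^2-|\zeta|^2=o(m)$ in probability. Under $\p_2$, the variables $\log l_\theta(z)$ and $\log p_{\theta'}(y)$ are Gaussian with mean and variance at most $|\theta|^2=o(m)$. It follows that $\sup_\theta\E\,{\rm err}(\theta)\to0$.

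The function ${\rm err}$ is $1$-Lipschitz with values in $[0,1]$, and the set of parameters has a $1/m$-net with $e^{O(m\log m)}$ points. Draw $m^2$ independent codebooks. By Hoeffding's inequality, their average error at a given $\theta$ exceeds its mean by $m^{-1/4}$ with probability at most $e^{-2m^{3/2}}$. So there are $m^2$ fixed codebooks whose average error is $o(1)$ uniformly in $\theta$. The statistic chooses one of them at random and also reports this choice, at a cost of $O(\log m)$ bits.
\end{proof}

\textbf{Step 3.} We prove case (b). Since $D_n^*$ is nonincreasing in $n$, we may assume $0<x<\infty$, here and in Step 4. Put $N=2^n$, $m_0=(2/\beta)\log N$ and $\tau_0=L(\beta/2)^\beta/x$, so that $Lm_0^{-\beta}/\varepsilon\to\tau_0$. Let $\rho\in(0,1)$.

For the lower bound, let $m$ be the number of indices $k\in(\rho m_0,m_0]$. Take
\begin{equation}\label{eq:cube}
\theta_k=\eta_ka_k/\sqrt m\quad(\rho m_0<k\leq m_0),\qquad\theta_k=0\quad\text{otherwise}.
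\end{equation}
These points lie in the ellipsoid, and the remaining coordinates are pure noise. The numbers $\alpha_k=a_k/\varepsilon$ are bounded, and
$$\frac1m\sum_k\log\alpha_k-\frac2m\log N\to\log\tau_0+\frac\beta{1-\rho}\Big(\int_\rho^1\log\frac1t\,dt-1\Big).$$
Lemma \ref{lem:glow}, followed by $\rho\to0$, gives $\liminf D_n^*\geq\psi(\tau_0)$.

For the upper bound take $m=\lfloor(1-\rho)m_0\rfloor$. We use only that, uniformly in $\theta$,
\begin{equation}\label{eq:tail}
|\theta|\leq C,\qquad\sum_{k>k_0}k^{2\beta}\theta_k^2\leq L^2+o(1).
\end{equation}
It follows that $\theta/\varepsilon$ satisfies \eqref{eq:Theta} for any $\tau>\tau_0(1-\rho)^{-\beta}$, once $\varepsilon$ is small. Lemma \ref{lem:gup}, followed by $\rho\to0$, gives $\limsup D_n^*\leq\psi(\tau_0)$. The same bound holds if $o(n)$ of the bits are set aside.

\medskip
\textbf{Step 4.} We prove case (a). By interpolation on unit intervals, $f,\dots,f^{(\beta-1)}$ are bounded and $\frac12$-H\"older, uniformly over the class. Let $z$ solve $\dot z=f(z)$, $z_0=w$, and put $\theta=\dot z$. The process $\chi=(y-z)/\varepsilon$ satisfies
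$$d\chi_t=\kappa_t\chi_tdt+dW_t,\qquad\kappa_t=\int_0^1f'(z_t+\lambda\varepsilon\chi_t)d\lambda.$$
Hence $\|\chi_t\|_4\leq C$ and $\|\chi_t-\chi_s\|_4\leq C|t-s|^{1/2}$. Also $|\kappa_t-\kappa_s|^2\leq C(|t-s|+|\chi_t-\chi_s|)$, so
\begin{equation}\label{eq:chi}
\E_f(\kappa_t\chi_t-\kappa_s\chi_s)^2\leq C|t-s|^{1/2}.
\end{equation}
We shall use the form $\int(\phi^{(\beta)})^2$ on an interval of length $\ell$, with domain $H^\beta$ or $H_0^\beta$. Its $k$-th eigenvalue with respect to $L^2$ is equivalent to $(\pi k/\ell)^{2\beta}$. This follows from the periodic case by the min-max principle, since the domains differ by finite codimension.

\emph{Upper bound.} Fix $J$ and let $s_j=jT/J$. Let $\tilde P_f$ be the law of the process started at $w$ with
$$d\tilde y_t=\big[\theta(t)+f(\tilde y_{s_j})-f(z_{s_j})\big]dt+\varepsilon dW_t,\qquad t\in(s_j,s_{j+1}].$$
By Girsanov's theorem and \eqref{eq:chi}, $\|P_f-\tilde P_f\|_{TV}\leq CJ^{-1/4}$.

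On each interval $(s_j,s_{j+1})$ take an orthonormal eigenbasis of the form with domain $H^\beta$ that contains the constant function, and remove that function. Arrange all the remaining functions in one sequence $(\phi_k)$ by increasing eigenvalue $\lambda_k$. Then $\lambda_k\sim(\pi k/T)^{2\beta}$. The path is determined by the vector $(\tilde y_{s_j})_j$ and the sequence
$$\int\phi_kd\tilde y=\theta_k+\varepsilon\int\phi_kdW,\qquad\theta_k=\int\theta\phi_k.$$
These two objects are independent, because the first is a function of $(W_{s_j})_j$.

The vector $(\tilde y_{s_j})_j$ is a Markov chain whose transitions are Gaussian, with variance $\varepsilon^2T/J$ and Lipschitz mean. So its density has a gradient of $L^1$ norm at most $C_J/\varepsilon$, and it lies in a fixed bounded set with probability tending to $1$. We record its cell in a grid of mesh $\varepsilon^2$ and draw a uniform point of that cell. By the Poincar\'e inequality the error is $o(1)$. The cost is $O(\log(1/\varepsilon))=o(n)$ bits.

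For the sequence we verify \eqref{eq:tail}. Differentiating $\theta=f(z)$ gives
$$\theta^{(\beta)}=f(z)^\beta f^{(\beta)}(z)+\Pi_f(z),$$
where $\Pi_f$ is a fixed polynomial in $f,\dots,f^{(\beta-1)}$. The path $z$ is constant or strictly monotone. By a change of variable, the first term has $L^2(0,T)$ norm at most $BA^{\beta-1/2}$. The second term ranges over a relatively compact subset of $L^2(0,T)$. For $\lambda_k>0$, the numbers $\sqrt{\lambda_k}\theta_k$ are the coefficients of $\theta^{(\beta)}$ in the orthonormal system $\phi_k^{(\beta)}/\sqrt{\lambda_k}$, derivatives being taken within each interval. Bessel's inequality and compactness give
$$\Big(\sum_{k>k_0}\lambda_k\theta_k^2\Big)^{1/2}\leq BA^{\beta-1/2}+o(1),$$
which yields \eqref{eq:tail}. By Step 3, $\limsup D_n^*\leq\psi(\tau_0)+CJ^{-1/4}$, and we let $J\to\infty$.

\emph{Lower bound.} Fix $0<A'<A$ and $0<B'<B$. Now let $\phi_k,\lambda_k$ be the orthonormal eigenfunctions and the eigenvalues of the form on $H_0^\beta(0,T)$, and put $a_k=B'(A')^{\beta-1/2}\lambda_k^{-1/2}$. With the coefficients \eqref{eq:cube}, set $\vartheta=\sum_k\theta_k\phi_k$. Then
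$$\|\vartheta^{(\beta)}\|_2=B'(A')^{\beta-1/2},\qquad\|\vartheta\|_2=O(\varepsilon).$$
By interpolation, $\vartheta\to0$ in $C^{\beta-1}[0,T]$, uniformly in the signs.

Let $z_t=w+\int_0^t(A'+\vartheta)$. Define $f$ by $f(z_t)=A'+\vartheta(t)$ on $[w,z_T]$ and by $f=A'$ elsewhere. Since $\vartheta\in H_0^\beta$, we have $f\in H^\beta_{\rm loc}(\R)$. Moreover $f^{(\beta)}(z)=(A'+\vartheta)^{-\beta}\vartheta^{(\beta)}+o(1)$ uniformly, so $\int(f^{(\beta)})^2\to(B')^2$. For small $\varepsilon$, all these drifts therefore belong to the class, and $\|f'\|_\infty\to0$.

The Kullback divergence between $P_f$ and the law of $z+\varepsilon W$ is $\frac12\E_f\int_0^T\kappa_t^2\chi_t^2dt\leq C\|f'\|_\infty^2$, which tends to $0$. Observing $z+\varepsilon W$ is equivalent to observing the Gaussian sequence with means \eqref{eq:cube}. So the lower bound of Step 3 holds with $L$ replaced by $B'(A')^{\beta-1/2}(T/\pi)^\beta$. Letting $A'\to A$ and $B'\to B$ completes the proof.\qed

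\appendix
\section{Background on Le Cam's theory}

We use $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$. Markov kernels do not increase this distance. For densities $p,q$, both $2\|P-Q\|_{TV}^2$ and $\int(\sqrt p-\sqrt q)^2$ are at most ${\rm KL}(P\|Q)$.

Let $\Ei=\{P_\theta\}$ and $\Ei'=\{P'_\theta\}$ be dominated experiments on Polish spaces, with the same parameter set. Their deficiency and their distance are
$$\delta(\Ei,\Ei')=\inf_K\sup_\theta\|KP_\theta-P'_\theta\|_{TV},\qquad\Delta(\Ei,\Ei')=\delta(\Ei,\Ei')\vee\delta(\Ei',\Ei),$$
where $K$ runs over Markov kernels. If $\Delta(\Ei,\Ei')<\rho$, any risk function attainable in one experiment, for a loss with values in $[0,1]$, is attainable within $\rho$ in the other \cite{LC}. Two sequences of experiments are \emph{asymptotically equivalent} when their distance tends to zero.

A \emph{randomized statistic} is the output of a kernel $K$ applied to the observation. It generates the experiment $K\Ei=\{KP_\theta\}$, and its \emph{loss} is $\Delta(\Ei,K\Ei)=\delta(K\Ei,\Ei)$. A sufficient statistic has loss zero, and a sequence of statistics is \emph{asymptotically sufficient} when its loss tends to zero. Composition of kernels gives
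\begin{equation}\label{eq:inv}
D_n(\Ei)\leq D_n^*(\Ei)\leq2D_n(\Ei),\qquad|D_n^*(\Ei)-D_n^*(\Ei')|\leq2\Delta(\Ei,\Ei').
\end{equation}

\begin{thebibliography}{99}
\small
\bibitem{ACT} J. Acharya, C. Canonne and H. Tyagi. Inference under information constraints I: lower bounds from chi-square contraction. \emph{IEEE Trans. Inform. Theory} 66 (2020).
\bibitem{Al} T. Allard. Metric entropy and minimax risk of ellipsoids with an application to Pinsker's theorem. arXiv:2510.22441.
\bibitem{AK} N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. \emph{Proc. FOCS} (2017).
\bibitem{ALT} A. Anshu, D. Leung and D. Touchette. Incompressibility of classical distributions. arXiv:1911.09126.
\bibitem{Ar} D. G. Aronson. Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa} 22 (1968).
\bibitem{BHO} L. P. Barnes, Y. Han and A. \"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{J. Mach. Learn. Res.} 21 (2020).
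\bibitem{BM} Y. Blau and T. Michaeli. Rethinking lossy compression: the rate-distortion-perception tradeoff. \emph{Proc. ICML} (2019).
\bibitem{Cu} P. Cuff. Distributed channel synthesis. \emph{IEEE Trans. Inform. Theory} 59 (2013).
\bibitem{DR1} A. Dalalyan and M. Rei{\ss}. Asymptotic statistical equivalence for scalar ergodic diffusions. \emph{Probab. Theory Related Fields} 134 (2006).
\bibitem{DR2} A. Dalalyan and M. Rei{\ss}. Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. \emph{Probab. Theory Related Fields} 137 (2007).
\bibitem{FW} M. I. Freidlin and A. D. Wentzell. \emph{Random Perturbations of Dynamical Systems}. Springer, 1984.
\bibitem{GL} V. Genon-Catalot and C. Lar\'edo. Asymptotic equivalence of nonparametric diffusion and Euler scheme experiments. \emph{Ann. Statist.} 42 (2014).
\bibitem{GLN} V. Genon-Catalot, C. Lar\'edo and M. Nussbaum. Asymptotic equivalence of estimating a Poisson intensity and a positive diffusion drift. \emph{Ann. Statist.} 30 (2002).
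\bibitem{GLV} R. Guy, C. Lar\'edo and E. Vergu. Parametric inference for discretely observed multidimensional diffusions with small diffusion coefficient. arXiv:1206.0916.
\bibitem{HT} M. Hayashi and V. Y. F. Tan. Minimum rates of approximate sufficient statistics. \emph{IEEE Trans. Inform. Theory} 64 (2018).
\bibitem{LC} L. Le Cam. \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, 1986.
\bibitem{LL} E. H. Lieb and M. Loss. \emph{Analysis}, 2nd ed. American Mathematical Society, 2001.
\bibitem{LP} H. Luschgy and G. Pag\`es. Sharp asymptotics of the Kolmogorov entropy for Gaussian measures. \emph{J. Funct. Anal.} 212 (2004).
\bibitem{M} E. Mariucci. Asymptotic equivalence of discretely observed diffusion processes and their Euler scheme: small variance case. arXiv:1411.3684.
\bibitem{MN} G. Milstein and M. Nussbaum. Diffusion approximation for nonparametric autoregression. \emph{Probab. Theory Related Fields} 112 (1998).
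\bibitem{Ne} I. Newman. Private vs. common random bits in communication complexity. \emph{Inform. Process. Lett.} 39 (1991).
\bibitem{Pi} M. S. Pinsker. Optimal filtration of square-integrable signals in Gaussian noise. \emph{Problems Inform. Transmission} 16 (1980).
\bibitem{SLY} N. Saldi, T. Linder and S. Y\"uksel. Output constrained lossy source coding with limited common randomness. \emph{IEEE Trans. Inform. Theory} 61 (2015).
\bibitem{Wy} A. D. Wyner. The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory} 21 (1975).
\bibitem{ZL} Y. Zhu and J. Lafferty. Quantized nonparametric estimation over Sobolev ellipsoids. arXiv:1503.07368.
\end{thebibliography}

\end{document}
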